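# Embedding Six or More Atoms with a Nonplanar Rigid Substructure Has No Exact Semidefinite Formulation

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

Given the coordinates $X$ of a rigid substructure, Najfeld and Havel place $N$ further atoms in three dimensions by a global search for

$$\min_Y\ \|XY^{\mathsf T}-B\|_F^2+\tfrac12\|YY^{\mathsf T}-C\|_F^2 ,$$

where $B$ and $C$ are computed from estimated distances. We show that this search cannot be replaced by a semidefinite program in which the data enter affinely. For every nonplanar $X$ and every $N\ge6$, no such program, of any size, gives the optimal value on all data. In fact, on a fixed bounded set of data, a program with $m\times m$ matrices makes an error of at least $2^{-O(m^2)}$.

The same bound holds for the unbalanced orthogonal Procrustes problem with three columns and at least six rows. For a collinear substructure, in contrast, there is an exact program of size $O(N)$.

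# 1. Introduction

The *EMBED* algorithm of distance geometry solves a nonconvex fitting problem by a single eigenvalue calculation [2]. Najfeld and Havel [1] considered what happens when some of the atoms are held in known positions. They reduced the optimality conditions to six equations for the inertial tensor, and searched a mesh for their solutions. The same criterion later appeared in statistics, as the out-of-sample problem for classical scaling [3].

There are good reasons to hope for a convex program in place of the search. With one free atom, the problem is essentially the trust region subproblem [4]. With any number of atoms, the objective is a polynomial in only seven quadratic functions of the coordinates. For rational data its minimum can therefore be compared with a given rational number in polynomial time [5], so NP-hardness is no obstacle.

In this paper we show that semidefinite programming nevertheless fails when the substructure is nonplanar and at least six atoms are free. The program may depend on the substructure in any way, and may have any number of auxiliary variables. The only restriction is that the squared distances enter it affinely. This covers the usual lifted relaxations and every fixed level of the sum-of-squares hierarchy. We prove that on a fixed bounded set of data, a program of size $m$ has error at least $2^{-O(m^2)}$. If the substructure has isotropic inertia, and the free atoms are far enough from it, the failure occurs already for arbitrarily small relative errors in the distances.

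The proof also applies to the unbalanced orthogonal Procrustes problem. Shu [6] recently proved that problem NP-hard, using a growing number of columns. This leaves open whether it has an exact semidefinite formulation for each fixed number of columns. We show that it has none for $p\ge3$ columns and at least $p+3$ rows.

The closest earlier work is that of Scheiderer [7], who obtained the first convex semialgebraic sets without semidefinite representations from local obstructions to sums of squares. Fawzi [8] gave a version of the argument based on Taylor expansion. We follow their strategy, but two further ingredients are needed.

First, the data control only linear terms in $Y$ and special quadratic ones, so a suitable quartic has to be produced within this small family. We construct data whose global minima form a copy of $O(3)$ (section 3). We then perturb the data to reproduce, on small cubes of rotations, the eight-point construction of Hilbert and Robinson [10] (section 4).

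Second, a bound on the error needs a quantitative substitute for Taylor expansion. Section 5 provides one for positive semidefinite factorizations on a grid. Like the bound of Fawzi and Safey El Din for exact representations [9], it rests on the algebraic complexity of optimality conditions.

Section 6 proves the lower bounds, and section 7 gives the exact program for collinear substructures.

# 2. Background and Problem Formulation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The rows $x_i^{\mathsf T}$ of $X\in\mathbb R^{M\times3}$ are the fixed atoms, with centroid at the origin. Thus the substructure is nonplanar when $X$ has rank three. The rows of $Y\in\mathbb R^{N\times3}$ are the free atoms.

The *data* are pairs $\theta=(B,C)$, where $B\in\mathbb R^{M\times N}$ has zero column sums and $C\in\mathbb R^{N\times N}$ is symmetric. By eqs. (98)–(99) of [1], they are in affine bijection with the estimated squared distances

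$$\|x_i\|^2+C_{jj}-2B_{ij}\quad\text{(fixed to free)},\qquad C_{jj}+C_{kk}-2C_{jk}\quad\text{(free to free)}.\tag{1}$$

Let $G=X^{\mathsf T}X$ and $V=B^{\mathsf T}X$, and let $G_Y=G+Y^{\mathsf T}Y$ be the inertial tensor. On subtracting the known quantity $\|B\|^2+\frac12\|C\|^2$ from the *STRAIN*, we obtain

$$f_\theta(Y)=\langle G,Y^{\mathsf T}Y\rangle+\tfrac12\|Y^{\mathsf T}Y\|^2-2\langle V,Y\rangle-\langle C,YY^{\mathsf T}\rangle .\tag{2}$$

This is affine in $\theta$, so the *optimal value* $\Phi(\theta)=\min_Yf_\theta(Y)$ is concave. Every minimum satisfies the first-order condition [1]

$$YG_Y=CY+V.\tag{3}$$

A *semidefinite formulation of size $m$* is a program

$$\tilde\Phi(\theta)=\sup\{u:\ \mathcal A(\theta,u,y)\succeq0\ \text{ and }\ \mathcal B(\theta,u,y)=0\ \text{ for some }y\},\tag{4}$$

where $\mathcal A$ is an affine map into the symmetric $m\times m$ matrices and $\mathcal B$ is any affine map. Their coefficients are arbitrary real numbers, which may depend on $X$ and $N$. The *error* on a set $\mathcal U$ of data is $\sup_{\theta\in\mathcal U}|\tilde\Phi(\theta)-\Phi(\theta)|$. The formulation is *exact* on $\mathcal U$ if this error is zero.

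We shall use the following standard form of duality, which underlies the factorization theorem of [11].

***Lemma 1:*** Let $\mathcal K=\{x:\mathcal A(x)\succeq0,\ \mathcal B(x)=0\}$ be nonempty. If an affine function $\ell$ is nonnegative on $\mathcal K$, there are $Z\succeq0$ and $\beta\ge0$ such that $\ell(x)=\langle\mathcal A(x),Z\rangle+\beta$ on $\mathcal K$.

***Proof:*** Restrict $x$ to the affine hull of $\mathcal K$, and restrict $\mathcal A(x)$ to the orthogonal complement of the common kernel of the matrices $\mathcal A(x)$, $x\in\mathcal K$. A relative interior point of $\mathcal K$ is then strictly feasible. The conic duality theorem [15], applied to the minimization of $\ell$, gives $Z$ and $\beta$. ∎

Consider a relaxation that minimizes an affine function $\ell_\theta(x)$ over a fixed $\mathcal K$ of size $m$, the coefficients of $\ell_\theta$ being affine in $\theta$. By Lemma 1, its value is the supremum of those $u$ for which $\ell_\theta-u=\langle\mathcal A(\cdot),Z\rangle+\beta$ on $\mathcal K$, with $Z\succeq0$ and $\beta\ge0$. Such a relaxation is therefore also of the form (4), with size $m+1$.

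# 3. Data with a Three-Dimensional Set of Minima

## 3.1. FLAT DATA

Let $X$ have rank three and let $N\ge6$. Choose the axes so that $G=\operatorname{diag}(g_1,g_2,g_3)$. Any $V$ can be prescribed, by taking $B=XG^{-1}V^{\mathsf T}$.

We consider data $\theta_0$ with

$$C=\operatorname{diag}(\sigma_1,\sigma_2,\sigma_3,\tau_1,\dots,\tau_{N-3}),\qquad\sigma_1>\sigma_2>\sigma_3>\max_i\tau_i .$$

The first three rows of $V$ are zero. Its other rows $v_1^{\mathsf T},\dots,v_{N-3}^{\mathsf T}$ are given by $v_i=w_ie_i$ with $w_i>0$ for $i\le3$, and by $v_i=0$ for $i>3$.

Put $\Sigma=\operatorname{diag}(\sigma_1,\sigma_2,\sigma_3)$. For $R=[r_1,r_2,r_3]\in O(3)$, define

$$S_R=R\Sigma R^{\mathsf T},\qquad y_i(R)=(S_R-\tau_iI)^{-1}v_i,\qquad J(R)=\langle S_R,G\rangle-\sum_iv_i^{\mathsf T}y_i(R).$$

We call $\theta_0$ *flat* if $J$ is constant on $O(3)$ and the matrix

$$S_R-G-\sum_iy_i(R)y_i(R)^{\mathsf T}\tag{5}$$

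is positive definite for every $R$. In that case let $H_R$ be its positive square root. Let $Y(R)$ be the matrix with top block $R^{\mathsf T}H_R$ and remaining rows $y_i(R)^{\mathsf T}$.

***Theorem 2:*** Let $\theta_0$ be flat, and put $\varphi=f_{\theta_0}-\Phi(\theta_0)$.

(a) The global minima of $f_{\theta_0}$ are the matrices $Y(R)$, $R\in O(3)$.

(b) If $\varphi(Y)\le1$, then $\|Y-Y(R)\|=O(\sqrt{\varphi(Y)})$ for some $R$.

(c) For $k\le3$, the $k$-th row of $Y(R)$ is $s_kr_k^{\mathsf T}$, where

$$s_k=\sqrt{r_k^{\mathsf T}P_kr_k},\qquad P_k=\sigma_kI-G-\sum_i\frac{v_iv_i^{\mathsf T}}{(\sigma_k-\tau_i)^2}\succ0.\tag{6}$$

***Proof:*** Write the top block of $Y$ in polar form $R^{\mathsf T}H$ with $H\succeq0$, and call the remaining rows $y_i^{\mathsf T}$. Then

$$\langle C,YY^{\mathsf T}\rangle=\langle S_R,H^2\rangle+\sum_i\tau_i\|y_i\|^2,\qquad H^2=G_Y-G-\sum_iy_iy_i^{\mathsf T}.$$

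Substituting in eq. (2) and completing squares, we get

$$\begin{aligned}f_{\theta_0}(Y)={}&\tfrac12\|G_Y-S_R\|^2+\sum_i(y_i-y_i(R))^{\mathsf T}(S_R-\tau_iI)(y_i-y_i(R))\\&+J(R)-\tfrac12\|\Sigma\|^2-\tfrac12\|G\|^2.\end{aligned}\tag{7}$$

The second line is constant. The first is nonnegative, and vanishes exactly when $y_i=y_i(R)$ and $H=H_R$. This proves (a), and shows that the first line equals $\varphi$.

If $\varphi\le1$, eq. (7) shows that $y_i-y_i(R)$ and $G_Y-S_R$ are $O(\sqrt\varphi)$. Hence so is $H^2-H_R^2$. With $E=H-H_R$ we have

$$\langle E,H^2-H_R^2\rangle=\langle E,HE+EH_R\rangle\ge\lambda_{\min}(H_R)\|E\|^2 .$$

Since $\lambda_{\min}(H_R)$ has a positive lower bound on $O(3)$, (b) follows.

At $Y(R)$ we have $G_Y=S_R$, so the top block of eq. (3) reads $R^{\mathsf T}H_RS_R=\Sigma R^{\mathsf T}H_R$. Thus $R^{\mathsf T}H_RR$ commutes with $\Sigma$, and is a positive diagonal matrix $\operatorname{diag}(s_k)$. Finally $s_k^2=r_k^{\mathsf T}H_R^2r_k=r_k^{\mathsf T}P_kr_k$. As $r_k$ can be any unit vector, $P_k\succ0$. ∎

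We define the *anisotropy* of flat data by

$$\alpha=\max_k\big\|P_k/\|P_k\|_2-I\big\|_2 .$$

Two families of examples will be used.

*First family, for any $G\succ0$.* Put $t_i=g_i-\max_jg_j-2$ for $i\le3$, and $t_i=-2$ for $i>3$. For a parameter $c$, take

$$(\sigma_1,\sigma_2,\sigma_3)=(c+1,\ c,\ c-1),\qquad\tau_i=c+t_i,\qquad w_i=\sqrt{t_i-t_i^3}.\tag{8}$$

The matrix $S'=S_R-cI$ satisfies $S'^3=S'$, and therefore

$$w_i^2(S'-t_iI)^{-1}=S'^2+t_iS'+(t_i^2-1)I .$$

It follows that

$$J(R)=\text{const}+\sum_{i\le3}(g_i-t_i)S'_{ii}-\operatorname{tr}S'^2 .$$

This is constant, because $g_i-t_i$ does not depend on $i$, $\operatorname{tr}S'=0$ and $\operatorname{tr}S'^2=2$. The matrices in eqs. (5) and (6) are $cI+O(1)$. For large $c$ the data are therefore flat, with $\alpha=O(1/c)$.

*Second family, for $G=gI$.* Take $\tau_i=0$ and $w_i=1$. Then $J=g\operatorname{tr}\Sigma-\operatorname{tr}\Sigma^{-1}$, and the matrix (5) is $S_R-gI-S_R^{-2}$. For large $\sigma_3$ the data are flat, with $\alpha=0$.

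## 3.2. PERTURBATIONS OF FLAT DATA

Given flat data, let $\mathcal F$ be the space of functions on $O(3)$ spanned by the entries of $s_kr_k$ and $r_kr_k^{\mathsf T}$, for $k=1,2,3$. It is finite-dimensional and contains the constants.

***Lemma 3:*** For each bounded subset of $\mathcal F$ there is a constant $c_1>0$ with the following property. If $F\ge0$ belongs to the subset and $0<t\le1/c_1$, there are data $\theta$ and a number $u$ such that $\|\theta-\theta_0\|\le c_1t$, $\Phi(\theta)\ge u$, and

$$f_\theta(Y(R))-u=tF(R)+c_1t^2\qquad\text{for all }R\in O(3).\tag{9}$$

***Proof:*** The entries of $s_kr_k$ are entries of $Y(R)$. For fixed $i,j\le3$, the three numbers $\zeta_k=(r_kr_k^{\mathsf T})_{ij}$ satisfy

$$\sum_k\zeta_k=\delta_{ij},\qquad\sum_k\frac{\zeta_k}{\sigma_k-\tau_i}=\frac{e_j^{\mathsf T}y_i(R)}{w_i},\qquad\sum_k\frac{\zeta_k}{(\sigma_k-\tau_i)(\sigma_k-\tau_j)}=\frac{y_i(R)^{\mathsf T}y_j(R)}{w_iw_j}.$$

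Multiply column $k$ of this linear system by $(\sigma_k-\tau_i)(\sigma_k-\tau_j)$. Its rows become the values of monic polynomials of degrees $2,1,0$ at three distinct points, so the system is nonsingular. Consequently $F(R)=L(Y(R))$ for some

$$L(Y)=\ell_0+\langle V',Y\rangle+\langle C',YY^{\mathsf T}\rangle$$

with $C'$ symmetric. The coefficients can be chosen linearly in $F$, and so are uniformly bounded.

Take $\theta=\theta_0-t(\frac12XG^{-1}V'^{\mathsf T},C')$ and $u=\Phi(\theta_0)-t\ell_0-c_1t^2$. Then $f_\theta-u=\varphi+tL+c_1t^2$, which gives eq. (9).

It remains to check that this function is nonnegative. Where $\varphi\le1$, Theorem 2(b) and $F\ge0$ give $L\ge-c'\sqrt\varphi$ for a constant $c'$, and hence $\varphi+tL\ge-c'^2t^2/4$. Where $\varphi\ge1$, the quartic growth of $\varphi$ gives $|L|=O(\varphi)$, so that $\varphi+tL\ge0$ for small $t$. A large enough $c_1$ covers both cases. ∎

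# 4. Test Functions on Small Cubes of Rotations

Let $\Omega(z)$ be the skew-symmetric matrix with $\Omega(z)x=z\times x$. We use the Cayley parametrization

$$Q(z)=(I+\tfrac12\Omega(z))(I-\tfrac12\Omega(z))^{-1}.$$

***Lemma 4:*** There are absolute constants $\alpha_0,\rho,\delta_0>0$ with the following property. For flat data with $\alpha\le\alpha_0$, there is a bounded family of nonnegative functions $F_{a,\delta}\in\mathcal F$, indexed by $a\in[0,\rho]^3$ and $0<\delta\le\delta_0$, such that

$$F_{a,\delta}(Q(a+\delta\nu))\ \begin{cases}\ge8\delta^4&\text{for }\nu=(1,1,1),\\\le\delta^4/10&\text{for the other seven }\nu\in\{\pm1\}^3.\end{cases}\tag{10}$$

***Proof:*** We assume $\alpha\le1/2$. All implied constants in this proof are absolute.

*The model polynomial.* For $\xi\in\mathbb R^3$, let

$$p(\xi)=K\sum_k(\|\xi\|^2-\xi_k^2-2)^2+\prod_k(1+\xi_k)+\tfrac1{20}.$$

The sum of squares vanishes only on $\{\pm1\}^3$ and grows like $\|\xi\|^4$. The remaining terms form a cubic that is positive at those eight points. We can therefore fix $K$ so large that

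$$p(\xi)\ge b(1+\|\xi\|)^4\tag{11}$$

for some $b>0$. The value of $p$ is $8+\frac1{20}$ at $(1,1,1)$ and $\frac1{20}$ at the other vertices.

*The multilinear terms.* Put $U=Q(a)^{\mathsf T}R$. Any quadratic form in a single column of $U$ belongs to $\mathcal F$. For $A\subseteq\{1,2,3\}$, define $\pi_A\in\mathcal F$ by $\pi_\emptyset=1$ and

$$\begin{gathered}\pi_1=U_{22}U_{32},\qquad\pi_2=U_{33}U_{13},\qquad\pi_3=U_{11}U_{21},\\\pi_{23}=-U_{21}U_{31},\qquad\pi_{13}=-U_{32}U_{12},\qquad\pi_{12}=-U_{13}U_{23},\\\pi_{123}=\tfrac12(U_{21}^2-U_{12}^2).\end{gathered}$$

If $U=\exp\Omega(\omega)$ with $\|\omega\|\le1$, then

$$U=I+\Omega(\omega)+\tfrac12(\omega\omega^{\mathsf T}-\|\omega\|^2I)+O(\|\omega\|^3).$$

In particular $U_{21}+U_{12}=\omega_1\omega_2+O(\|\omega\|^3)$ and $U_{21}-U_{12}=2\omega_3+O(\|\omega\|^3)$. We obtain

$$\pi_A=\prod_{k\in A}\omega_k+O(\|\omega\|^{|A|+1}),\qquad2(1-U_{kk})=\|\omega\|^2-\omega_k^2+O(\|\omega\|^3).\tag{12}$$

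*The squares.* Let $L_k=(P_k/\|P_k\|_2)^{1/2}$, let $q_k$ be the $k$-th column of $Q(a)$, and put

$$d_k=\|L_kr_k\|-\frac{(L_kq_k)^{\mathsf T}L_kr_k}{\|L_kq_k\|}=\frac{\|L_kr_k\|}2\left\|\frac{L_kr_k}{\|L_kr_k\|}-\frac{L_kq_k}{\|L_kq_k\|}\right\|^2 .$$

On the unit sphere, the map $r\mapsto L_kr/\|L_kr\|-r$ has Lipschitz constant $O(\alpha)$. Hence, on all of $O(3)$,

$$d_k=(1+O(\alpha))(1-U_{kk}).\tag{13}$$

Now define

$$F_{a,\delta}=4K\sum_k\big(d_k-\delta^2\|L_kr_k\|\big)^2+\sum_A\delta^{4-|A|}\pi_A+\frac{\delta^4}{20}.$$

Since $\|L_kr_k\|$ is a constant multiple of $s_k$, each square is a quadratic form in $(s_k,r_k)$. It belongs to $\mathcal F$ by eq. (6). The coefficients are bounded uniformly in $a$ and $\delta\le1$.

*Nonnegativity.* For $U=\exp\Omega(\omega)$ with $\omega=\delta\xi$ and $\|\omega\|\le1$, eqs. (12) and (13) give

$$\delta^{-4}F_{a,\delta}=p(\xi)+O\big((\alpha+\|\omega\|)(1+\|\xi\|)^4\big).\tag{14}$$

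By eq. (11), $F_{a,\delta}\ge0$ whenever $\alpha\le\alpha_0$ and $\|\omega\|<\omega_0$, for small absolute constants $\alpha_0$ and $\omega_0$. The remaining $U\in O(3)$ form a compact set not containing $I$. On that set $\sum_k(1-U_{kk})^2$ has a positive lower bound. By eq. (13), $F_{a,\delta}$ there exceeds a positive constant minus $O(\delta)$, and is positive for $\delta\le\delta_0$.

*The eight values.* Define $\omega(a,z)$ near $(0,0)$ by $Q(a)^{\mathsf T}Q(a+z)=\exp\Omega(\omega(a,z))$. This function is smooth, vanishes for $z=0$, and satisfies $\partial_z\omega(0,0)=I$. Taking $\delta_0\le\rho$, we get $\omega(a,\delta\nu)=\delta(\nu+O(\rho))$. Equation (14) now yields

$$\delta^{-4}F_{a,\delta}(Q(a+\delta\nu))=p(\nu)+O(\alpha+\rho).$$

For small $\alpha_0$ and $\rho$ the last term is at most $1/20$ in absolute value, which proves eq. (10). ∎

# 5. A Cube Inequality for Semidefinite Factorizations

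## 5.1. THIRD DIFFERENCES

We begin with a discrete form of a familiar principle of tame geometry [14]: a function that crosses each level only a few times has a small derivative at most points. Let $\Delta_k$ be the forward difference in direction $k$.

***Lemma 5:*** Let $h_0$ be a function on $\{0,\dots,n\}^3$ with $|h_0|\le b$, and let $h_k=\Delta_kh_{k-1}$ for $k=1,2,3$, wherever this is defined. Suppose that for every $k$ and every real $y$, the truth value of $h_{k-1}\ge y$ changes at most $D$ times along each line in direction $k$. Then for each $\lambda>0$,

$$|h_3|\le b(\lambda D/n)^3$$

on all but at most $56n^3/\lambda$ of the $n^3$ cells.

***Proof:*** We may assume $b,D>0$. Put $b_k=b(\lambda D/n)^k$, and let $n_k$ count the points where $|h_k|>b_k$. Thus $n_0=0$.

Truncate $h_{k-1}$ to the interval $[-b_{k-1},b_{k-1}]$. Integrating the number of crossings over the levels $y$ shows that the truncated function has total variation at most $2b_{k-1}D$ along each line in direction $k$. At most $2n/\lambda$ of its increments on that line can exceed $b_k$ in absolute value.

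There are at most $4n^2$ lines, and truncation alters at most $2n_{k-1}$ increments in all. Hence $n_k\le2n_{k-1}+8n^3/\lambda$, which gives $n_3\le56n^3/\lambda$. ∎

## 5.2. THE INEQUALITY

We shall use Milnor's bound [13]: the common real zero set of any number of polynomials of degree at most $d$ in $l$ variables has at most $d(2d-1)^{l-1}$ connected components.

***Theorem 6:*** For each semialgebraic map $\psi$ from $\mathbb R^3$ to a Euclidean space, there is a constant $\kappa_0$ such that the following holds for all $m,n\ge1$. Let $\{F_i\}$ be a finite family of linear combinations of the components of $\psi$. Suppose that on the grid $\mathcal G=\{0,\frac1n,\dots,1\}^3$,

$$F_i(z)=\langle\Lambda_i,Z_z\rangle\le1,$$

where $\Lambda_i$ and $Z_z$ are positive semidefinite $m\times m$ matrices. Then there is a cell of $\mathcal G$ such that, for every $i$ and every vertex $z^*$ of the cell,

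$$\sqrt{F_i(z^*)}\le\sum_{z\ne z^*}\sqrt{F_i(z)}+2^{\kappa_0m^2}n^{-3},\tag{15}$$

the sum being over the other seven vertices.

***Proof:*** We first rescale the factors, in the spirit of [12]. Restrict them to the range of $\sum_zZ_z$; if this range is zero, there is nothing to prove. Let $\bar Z$ maximize the determinant over the convex hull of the $Z_z$. Differentiating toward $Z_z$ gives $\operatorname{tr}(\bar Z^{-1}Z_z)\le m$. After a change of basis we may assume that $\bar Z=I$, and then

$$\operatorname{tr}Z_z\le m,\qquad\operatorname{tr}\Lambda_i=\langle\Lambda_i,\bar Z\rangle\le1 .$$

Next we replace the $Z_z$ by a function of controlled algebraic complexity. Put $\eta=m^{-2}n^{-12}$. For each $z\in\mathbb R^3$, let $Z(z)$ be the unique minimizer over $Z\succeq0$ of

$$\sum_i\big(\langle\Lambda_i,Z\rangle-F_i(z)\big)^2+\eta\|Z\|^2 ,$$

and let $T(z)=Z(z)^{1/2}$. For $z\in\mathcal G$, comparison with $Z_z$ shows that the minimum is at most $\eta m^2=n^{-12}$. Consequently

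$$\|T(z)\|_2\le\sqrt m,\qquad\Big|\,\|\Lambda_i^{1/2}T(z)\|-\sqrt{F_i(z)}\,\Big|\le n^{-3}\qquad(z\in\mathcal G).\tag{16}$$

By the optimality conditions of this convex problem, $T=T(z)$ if and only if there are square matrices $Z,E_1,E_2$ with

$$\begin{gathered}T=E_1E_1^{\mathsf T},\qquad Z=T^2,\qquad\langle Z,E_2E_2^{\mathsf T}\rangle=0,\\\sum_i\big(\langle\Lambda_i,Z\rangle-F_i(z)\big)\Lambda_i+\eta Z=E_2E_2^{\mathsf T}.\end{gathered}$$

The graph of $\psi$ is a projection of a fixed real algebraic set. The graph of $T$ is therefore a projection of a set defined by equations of bounded degree in $O(m^2)$ variables. Neither bound depends on $n$ or on the number of the $F_i$.

Let $h_0$ be an entry of $T$, and form its differences $h_k$ with step $1/n$. On a line in $\mathbb R^3$, the condition $h_{k-1}\ge y$ involves at most four values of $T$, and can be written as an equation by introducing one squared variable. By Milnor's bound it defines a union of at most $2^{O(m^2)}$ intervals. Thus Lemma 5 applies to each entry, with $b=\sqrt m$ and $D=2^{O(m^2)}$.

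Taking $\lambda=57m^2$, we find a cell that is exceptional for none of the entries. On this cell,

$$\|\Delta_1\Delta_2\Delta_3T\|\le2^{O(m^2)}n^{-3}.$$

The matrix on the left is a signed sum of the values of $T$ at the eight vertices. Multiply it by $\Lambda_i^{1/2}$, whose spectral norm is at most one. The triangle inequality and eq. (16) then give eq. (15). ∎

# 6. The Lower Bounds

## 6.1. NONPLANAR SUBSTRUCTURES

Call a set $\mathcal U$ of data *hard* if there is a constant $\kappa$ such that, for every $m\ge1$, every semidefinite formulation of size $m$ has error at least $2^{-\kappa m^2}$ on $\mathcal U$. In particular, no formulation is exact on a hard set.

***Theorem 7:*** Let $X$ have rank three and let $N\ge6$.

(a) There are data $\theta_0$ all of whose neighborhoods are hard. The corresponding distances (1) are positive, and are realized exactly in $\mathbb R^{N+3}$.

(b) Suppose also that $G=gI$, as for a regular tetrahedron. Let $Y_*$ have distinct nonzero rows and three distinct nonzero singular values, and let $\vartheta>0$. For all sufficiently large $\mu$, the data whose distances are within relative error $\vartheta$ of those of the three-dimensional structure $(X,\mu Y_*)$ form a hard set.

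***Proof:*** We first show that every neighborhood of flat data $\theta_0$ with $\alpha\le\alpha_0$ is hard. It suffices to treat a closed box $\mathcal U$ centered at $\theta_0$. Constants may depend on $X$, $N$, $\theta_0$ and $\mathcal U$, but not on $m$ or $n$.

Let $n$ exceed a sufficiently large constant, and put

$$\delta=\frac\rho{2n},\qquad t=\delta^5,\qquad\varepsilon=\delta^{10}.$$

Suppose that a formulation (4) of size $m$ has error at most $\varepsilon$ on $\mathcal U$. Add a variable $u'$ and the constraints $u'\le u$ and $\theta\in\mathcal U$. The resulting feasible set $\mathcal K$ is described by a matrix inequality $\mathcal A'(x)\succeq0$ of size $m+O(1)$, together with affine equations. For every $Y$, the affine function

$$\ell_Y=f_\theta(Y)+\varepsilon-u'$$

is nonnegative on $\mathcal K$, because $u'\le\tilde\Phi(\theta)\le\Phi(\theta)+\varepsilon$.

Let $a$ range over the centers of the cells of $\rho\mathcal G$. The vertices of these cells are the points $a+\delta\nu$. Applying Lemma 3 to $F_{a,\delta}$ gives $\theta_a\in\mathcal U$ and $u_a\le\Phi(\theta_a)$. Since $\tilde\Phi(\theta_a)>u_a-2\varepsilon$, there is a point $x_a\in\mathcal K$ with $\theta=\theta_a$ and $u'=u_a-2\varepsilon$. By eq. (9),

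$$\ell_{Y(R)}(x_a)=t\,\hat F_a(R),\qquad\text{where }\hat F_a=F_{a,\delta}+(c_1+3)\delta^5 .$$

Lemma 1 expresses the left side as $\langle\mathcal A'(x_a)\oplus1,\ Z_R\oplus\beta_R\rangle$. This is a positive semidefinite factorization of size $m+O(1)$.

The functions $\hat F_a$ belong to $\mathcal F$ and are bounded by a constant. After division by that constant, Theorem 6 applies to the functions $z\mapsto\hat F_a(Q(\rho z))$. For $\psi$ we take a basis of $\mathcal F$ evaluated at $Q(\rho z)$, which is semialgebraic by eq. (6).

Let $a$ be the center of the cell that Theorem 6 supplies, and use eq. (15) for the function $\hat F_a$ of that same cell. By eq. (10), this function is at least $8\delta^4$ at one vertex and at most $\delta^4/9$ at the other seven. Therefore

$$\sqrt8\,\delta^2\le\tfrac73\delta^2+2^{O(m^2)}\delta^3 .$$

Since $\sqrt8>7/3$, this forces $n\le2^{O(m^2)}$. Choosing $n=\lceil2^{\kappa_1m^2}\rceil$ with a large enough constant $\kappa_1$ gives a contradiction. For this $n$ the error must exceed $\delta^{10}\ge2^{-\kappa m^2}$, and so $\mathcal U$ is hard.

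For (a), use the data (8) with $c$ large. The matrix $C-VG^{-1}V^{\mathsf T}=cI+O(1)$ is then positive definite. The distances (1) are realized by the rows of $[X,\,0]$ and of $[VG^{-1},\,(C-VG^{-1}V^{\mathsf T})^{1/2}]$, and all of them are positive.

For (b), take $C=\mu^2Y_*Y_*^{\mathsf T}$ and write $C=W\operatorname{diag}(\sigma_1,\sigma_2,\sigma_3,0,\dots,0)W^{\mathsf T}$ with $W\in O(N)$. The linear change of data $(B,C)\mapsto(BW^{\mathsf T},WCW^{\mathsf T})$ preserves $\Phi$. Applied to the second family of section 3.1, it gives, for large $\mu$, data $(B,\mu^2Y_*Y_*^{\mathsf T})$ all of whose neighborhoods are hard. Here $B$ is bounded as $\mu\to\infty$.

By eq. (1), the distances among the free atoms are exact and positive. Each squared distance from a fixed to a free atom has order $\mu^2$ and is in error by $O(\mu)$. For large $\mu$, these data are therefore interior to the set in (b). ∎

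## 6.2. THE UNBALANCED PROCRUSTES PROBLEM

This problem asks for the minimum of $\|EY-E'\|^2$ over $Y\in\mathbb R^{N\times p}$ with $Y^{\mathsf T}Y=I$. Up to a known constant, its objective is $-\langle C,YY^{\mathsf T}\rangle-2\langle V,Y\rangle$, where $C=-E^{\mathsf T}E$ and $V=E^{\mathsf T}E'$. We regard $(V,C)$ as the data.

***Theorem 8:*** For $p=3$ and $N\ge6$, there are data for this problem all of whose neighborhoods are hard. For $p\ge3$ and $N\ge p+3$, the set

$$\operatorname{conv}\{(Y,YY^{\mathsf T}):\ Y\in\mathbb R^{N\times p},\ Y^{\mathsf T}Y=I\}\tag{17}$$

is not a projection of a spectrahedron.

***Proof:*** Let $p=3$. Take $V$ and $C$ as in section 3.1, with $\Sigma=\operatorname{diag}(4,3,2)$, $\tau_i=0$ and $w_i=1$. Then subtract $5I$ from $C$. This makes $C$ negative definite and changes the objective only by a constant.

In the polar form used for Theorem 2 we now have $H^2=I-\sum_iy_iy_i^{\mathsf T}$. Since $\sum_iv_i^{\mathsf T}S_R^{-1}v_i=\operatorname{tr}\Sigma^{-1}$, the objective equals

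$$\text{const}+\sum_i(y_i-y_i(R))^{\mathsf T}S_R(y_i-y_i(R)).$$

The minima are thus the matrices $Y(R)$ with $H_R^2=I-S_R^{-2}\succ0$. Part (b) of Theorem 2 follows as before. Part (c) holds with $P_k=(1-\sigma_k^{-2})I$, because $H_R$ is a function of $S_R$. In particular $\alpha=0$. The proofs of Lemma 3, Lemma 4 and the first part of Theorem 7 now apply with $Y$ restricted to $Y^{\mathsf T}Y=I$ and with $V$ perturbed directly. This proves the first assertion.

If the set (17) were a projection of a spectrahedron for $p=3$, minimizing over it would give an exact formulation, by the remark after Lemma 1. For $p>3$, require the last $p-3$ columns of $Y$ to equal the last $p-3$ coordinate vectors. Unit vectors are extreme points of the ball, so these linear equations cut out of (17) an affine copy of the corresponding set for $N-p+3$ rows and three columns. An affine section of a projected spectrahedron is again one, and the second assertion follows. ∎

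# 7. Collinear Substructures

If the fixed atoms lie on a line, fixing them amounts to prescribing one entry of a Gram matrix. We treat this constraint by a Lagrange multiplier, as was done for low-rank correlation matrices in [16]. With only one multiplier there is no duality gap.

For a symmetric matrix $A$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put

$$\Psi(A)=\tfrac12\sum_{k\le3}\max(\lambda_k,0)^2 .$$

***Theorem 9:*** Let $X=\xi e^{\mathsf T}$ with $\|e\|=1$ and $g=\|\xi\|^2>0$, and let $N\ge2$. With $b=B^{\mathsf T}\xi/\sqrt g$,

$$\Phi(\theta)=\max_{\mu\in\mathbb R}\Big\{\mu g-\tfrac12g^2-\Psi(A_\mu)\Big\},\qquad A_\mu=\begin{bmatrix}\mu&b^{\mathsf T}\\b&C\end{bmatrix}.\tag{18}$$

Consequently there is a semidefinite formulation of size $O(N)$ that is exact on all data.

***Proof:*** Let $\Gamma$ be the Gram matrix of $\sqrt g\,e$ and the free atoms. As $Y$ varies, $\Gamma$ ranges over all positive semidefinite matrices of rank at most three with $\Gamma_{11}=g$. Expansion gives

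$$f_\theta(Y)=\mu g-\tfrac12g^2-\big(\langle A_\mu,\Gamma\rangle-\tfrac12\|\Gamma\|^2\big).$$

Without the condition on $\Gamma_{11}$, the Eckart–Young theorem says that the maximum of the bracket is $\Psi(A_\mu)$. The maximizers are the spectral truncations of $A_\mu$ to its largest positive eigenvalues, at most three in number. This proves that $\Phi$ is at least the right side of eq. (18).

The expression in braces is concave and tends to $-\infty$ as $|\mu|\to\infty$. At its maximum, Danskin's formula places $g$ in the convex hull of the values $\Gamma_{11}$ of the truncations. The truncation is unique unless $\lambda_3=\lambda_4>0$, in which case the truncations are parametrized by a Grassmannian. In either case they form a connected set. One of them therefore has $\Gamma_{11}=g$, which gives equality.

By weak majorization, $\Psi(A)\le s$ if and only if there are $\gamma_1\ge\gamma_2\ge\gamma_3\ge0$ with

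$$\tfrac12\sum_k\gamma_k^2\le s,\qquad\sum_{j\le k}\lambda_j(A)\le\sum_{j\le k}\gamma_j\quad(k=1,2,3).$$

The first condition is a matrix inequality of size four. Each of the others holds if and only if there are $Z\succeq0$ and $\beta\in\mathbb R$ with $Z+\beta I\succeq A$ and $\operatorname{tr}Z+k\beta\le\sum_{j\le k}\gamma_j$ [15]. The total size is $O(N)$. ∎

# 8. Closing Comments

Fixing a line of atoms leaves the *STRAIN* problem within reach of a small semidefinite program. Fixing four noncoplanar atoms puts it beyond every program of the form (4), once six atoms are free. Planar substructures, and noncollinear ones with two to five free atoms, are not settled here.

Theorem 7 shows that accuracy $\varepsilon$ on a hard set requires size $\Omega(\sqrt{\log(1/\varepsilon)})$. For fixed $N$ and bounded data, minimizing over a mesh of configurations gives a linear program of size polynomial in $1/\varepsilon$. The true rate between these two bounds remains open.

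Finally, the affine dependence on the data is essential to our argument. It does not apply to methods that diagonalize $C$ or impose eq. (3) as a constraint, and the search of Najfeld and Havel does both.
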